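# Sharp Global Convergence Exponents for a Nonmonotone Levenberg–Marquardt Method for Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhou, Li, Chen and Ma (2021) solve $F(x)=0$ by a Levenberg–Marquardt method with a nonmonotone ratio test of memory $N_0\ge1$. Its parameter combines terms in $\|F\|^\delta$ and $\|J^TF\|^\delta$, $0<\delta\le2$, with weights $\theta$ and $1-\theta$. For Lipschitz continuous $F$ and $J$, they proved that $\liminf\|J_k^TF_k\|=0$. Under the same assumption, we show that the lower limit can be replaced by a limit if and only if either $\theta>0$ and $\delta<2$, or $\theta=0$ and $\delta<1$. For these parameters we determine, up to logarithmic factors, the worst-case number of successful iterations with $\|J_k^TF_k\|\ge\varepsilon$. The exponent of $1/\varepsilon$ grows linearly with $N_0$ if $\theta>0$ and $\delta>1$, and exponentially if $\theta=0$. It is attained by examples with two unknowns and unbounded iterates. For all other parameters, we construct a smooth equation on which an open set of starting points gives bounded iterates with $N_0$ nonstationary accumulation points.

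## 1. Introduction

This paper concerns the system
$$F(x)=0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^{n'}$ has a continuous Jacobian $J$. Norms are Euclidean. We write $f=\|F\|^2$ and $g=J^TF$, and a subscript $k$ denotes evaluation at the iterate $x_k$. A point is *stationary* if $g$ vanishes there.

The Levenberg–Marquardt (LM) method [1, 2] tries the step
$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k.\tag{2}$$
Yamashita and Fukushima [3] obtained quadratic convergence under a local error bound with $\lambda_k=\|F_k\|^2$. Fan and Yuan [4] extended this to $\|F_k\|^\delta$, $1\le\delta\le2$. Ma and Jiang [5] mixed $\|F_k\|$ with $\|g_k\|$. Amini, Rostami and Caristi [6] combined $\lambda_k=\mu_k\|F_k\|/(1+\|F_k\|)$ with the nonmonotone technique of Grippo, Lampariello and Lucidi [7]. Wu et al. [8] brought these choices together in
$$\lambda_k=\mu_k\left(\theta\frac{\|F_k\|^\delta}{1+\|F_k\|^\delta}+(1-\theta)\frac{\|g_k\|^\delta}{1+\|g_k\|^\delta}\right),\qquad\theta\in[0,1],\ \delta\in(0,2].\tag{3}$$
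Both the acceptance of $d_k$ and the update of $\mu_k$ are governed by
$$\bar r_k=\frac{\max_{0\le j\le\min\{N_0,k\}}f_{k-j}-f(x_k+d_k)}{P_k},\qquad P_k=f_k-\|F_k+J_kd_k\|^2.\tag{4}$$

Theorem 1 of [8] states that $\liminf\|g_k\|=0$. We ask how far this can be strengthened. The stronger classical conclusion, that every accumulation point is stationary, is proved in [7] for gradient-related directions. The recent theory of Qian et al. [9] requires a decrease proportional to the squared step length. Neither condition is guaranteed when $\lambda_k$ can approach zero.

Complexity bounds of order $\varepsilon^{-2}$, sometimes with a logarithm, are known for monotone LM methods [10, 11] and for nonmonotone gradient-related methods [12]. They concern the first iterate with a small gradient. On the negative side, Yuan [13] found nonstationary accumulation points for a trust region method that accepts any decrease, and Mascarenhas [14] gave a divergent line search Gauss–Newton iteration. Neither example applies to (2)–(4).

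To describe the whole sequence, let $K(\varepsilon)$ be the number of successful iterations with $\|g_k\|\ge\varepsilon$. If $\theta=0$ and $\delta<1$, put
$$a=\frac1{1-\delta},\qquad\kappa=\frac{1+a}2,\qquad\gamma=2\max_{0\le j<N_0}\min\{\kappa a^j,\ \kappa^{N_0-j}\}.\tag{5}$$
If $\theta>0$ and $\delta<2$, put $b=\max\{\delta-1,0\}$, $q_0=2b/(1-b)$ and
$$q=\max\Big\{q_0,\ \max_{0\le j<N_0}\min\{(2j+1)b,\ q_0+(N_0-1-j)b\}\Big\},\qquad\gamma=\max\{2,q\}.\tag{6}$$

For Lipschitz continuous $F$ and $J$, we prove that the worst-case order of $K(\varepsilon)$ is $\varepsilon^{-\gamma}$, up to logarithmic factors. For every remaining pair $(\theta,\delta)$, $K(\varepsilon)$ can be infinite. The remaining pairs include four of the five new settings tested in [8].

Section 2 states the algorithm and proves the upper bounds. Section 3 gives the matching examples. Section 4 treats the remaining parameters, for smooth and for analytic systems. Section 5 tabulates $\gamma$ and concludes.

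## 2. The Algorithm and Upper Bounds

We study the method of [8] with stopping tolerance zero.

**Algorithm 1.** Given $x_0$, $\theta\in[0,1]$, $\delta\in(0,2]$, an integer $N_0\ge1$, $\mu_0>m>0$ and $0<p_0<p_1<p_2<1$, repeat the following for $k=0,1,\dots$.

- *Step 1.* Stop if $g_k=0$. Otherwise compute $\lambda_k$, $d_k$ and $\bar r_k$ from (2)–(4).
- *Step 2.* If $\bar r_k\ge p_0$, the iteration is *successful* and $x_{k+1}=x_k+d_k$. Otherwise $x_{k+1}=x_k$.
- *Step 3.* Let $\mu_{k+1}=4\mu_k$ if $\bar r_k<p_1$, let $\mu_{k+1}=\max\{\mu_k/4,m\}$ if $\bar r_k>p_2$, and let $\mu_{k+1}=\mu_k$ otherwise.

**Assumption 1.** $J$ and $F$ are Lipschitz continuous on $\mathbb R^n$, with constants $L_1$ and $L_2$ respectively.

This is Assumption 1 of [8], and it holds throughout this section. It gives $\|J\|\le L_2$, and Step 2 gives $f_k\le f_0$. We write $N=N_0$ and $\sigma_k=\|d_k\|$. The positive constants $c,C$ may change from line to line, and depend only on $L_1,L_2,f_0$ and the parameters of the algorithm. The notation $u\asymp v$ means $cv\le u\le Cv$.

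**Lemma 1.** *Let $M_k=J_k^TJ_k+\lambda_kI$, $w_k=F_k+J_kd_k$ and $E_k=F(x_k+d_k)-w_k$. Then*
$$2\lambda_k\sigma_k^2\le P_k\le f_k,\qquad\frac{\|g_k\|^2}{L_2^2+\lambda_k}\le P_k\le2g_k^TM_k^{-1}g_k\le2\|g_k\|\sigma_k,\tag{7}$$
$$\lambda_k\sigma_k\le\|g_k\|\le(L_2^2+\lambda_k)\sigma_k,\qquad\|E_k\|\le L_1\sigma_k^2,\qquad\|g_{k+1}-g_k\|\le C\sigma_k.\tag{8}$$
*At a successful iteration,*
$$g_{k+1}=-\lambda_kd_k+(J_{k+1}-J_k)^Tw_k+J_{k+1}^TE_k.\tag{9}$$

*Proof.* From $M_kd_k=-g_k$ we get
$$P_k=\|J_kd_k\|^2+2\lambda_k\sigma_k^2,\qquad g_k^TM_k^{-1}g_k=\|J_kd_k\|^2+\lambda_k\sigma_k^2,\qquad J_k^Tw_k=-\lambda_kd_k.$$
The eigenvalues of $M_k$ lie in $[\lambda_k,L_2^2+\lambda_k]$. These facts give (7), (9) and the first part of (8). The rest follows from Assumption 1 and $f_k\le f_0$. □

**Lemma 2.** *There is a constant $\bar\lambda$ such that $\lambda_k\ge\bar\lambda$ implies $\bar r_k>p_2$. If $\theta>0$ or $\delta\le1$, then $\lambda_k\le C$ for all $k$.*

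*Proof.* For $\lambda_k\ge1$, (7) and (8) give
$$f(x_k+d_k)-\|w_k\|^2\le2L_1\|F_0\|\sigma_k^2+L_1^2\sigma_k^4\le CP_k/\lambda_k.$$
Hence $\bar r_k\ge1-C/\lambda_k$, which proves the first claim.

Let $t_k=\|F_k\|$ if $\theta>0$, and $t_k=\|g_k\|$ if $\theta=0$. Since $\|g_k\|\le L_2\|F_k\|\le C$,
$$\lambda_k\asymp\tau_k:=\mu_kt_k^\delta.\tag{10}$$
If $\theta>0$, then (7) gives $t_{k+1}\le t_k+L_2\sigma_k\le t_k(1+C\tau_k^{-1/2})$. If $\theta=0$, then (8) gives $t_{k+1}\le t_k(1+C/\tau_k)$. Using $\delta\le2$ in the first case and $\delta\le1$ in the second, we obtain
$$\tau_{k+1}\le\frac{\mu_{k+1}}{\mu_k}(2\tau_k+C).$$
If $\lambda_k<\bar\lambda$ or $\mu_{k+1}=m$, then $\tau_{k+1}\le C$. Otherwise $\mu_{k+1}=\mu_k/4$ and $\tau_{k+1}\le\tau_k/2+C$. So $\tau_k$ is bounded. □

In particular, only finitely many consecutive iterations can be unsuccessful. In an infinite run, therefore, $g_k\to0$ exactly when $K(\varepsilon)<\infty$ for every $\varepsilon>0$.

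Suppose that we delete the unsuccessful iterations and renumber the others $0,1,2,\dots$. Deleting repeated points cannot decrease the maximum in (4), and an unsuccessful iteration increases $\mu_k$. Thus, in this *reduced numbering*,
$$f_{k+1}+p_0P_k\le R_k:=\max_{0\le j\le\min\{N,k\}}f_{k-j},\qquad R_{k+1}\le R_k,\qquad\mu_{k+1}\ge\mu_k/4.\tag{11}$$

We first record that a small gradient always appears quickly. The argument is of the standard kind used in [10–12].

**Theorem 1.** *Under Assumption 1, for $0<\varepsilon\le1$, Algorithm 1 reaches a point with $\|g_k\|<\varepsilon$ within $C\varepsilon^{-2}$ iterations.*

*Proof.* In the original numbering, suppose that $\|g_k\|\ge\varepsilon$ for $k<T$. By Lemma 2 and (10), $\mu_k\le C\varepsilon^{-\delta}$ for $k\le T$. For $k<T$ we then have $\lambda_k\le C(\|g_k\|/\varepsilon)^2$, by (10) if $\theta=0$ and by Lemma 2 if $\theta>0$. So (7) gives $P_k\ge c\varepsilon^2$.

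By (11), every $N+1$ successful iterations reduce $R_k$ by at least $c\varepsilon^2$. Their number $S$ is therefore at most $C\varepsilon^{-2}$. Finally, $4^{T-2S}\mu_0\le\mu_T\le C\varepsilon^{-\delta}$, which bounds $T$. □

For the rest of this section we use the reduced numbering. Fix $k\ge N+1$ such that $x_{k+N+1}$ exists. This excludes at most $2N+2$ indices. Put
$$\rho^2=R_{k-N-1},\qquad\Gamma_i=\rho^2-f_i,\qquad D_k=R_{k-N-1}-R_{k+N+1}.$$
Note that $\sum_kD_k\le(2N+2)f_0$ and $\|g_k\|\le L_2\rho\le C$.

**Lemma 3.** *For $i\ge k-N-1$,*
$$f_i\le\rho^2,\qquad p_0P_i\le\Gamma_{i+1},\qquad|\Gamma_i-\Gamma_{i+1}+P_i|\le2L_1\rho\sigma_i^2.\tag{12}$$
*Moreover, there are $j\in\{0,\dots,N\}$ and indices $l,l'$ with*
$$l=k-j,\qquad k+1\le l'\le k+1+N-j,\qquad\Gamma_l\le D_k,\qquad\Gamma_{l'}\le D_k.\tag{13}$$

*Proof.* The first two inequalities follow from (11). For the third, $\Gamma_i-\Gamma_{i+1}+P_i=\|F_{i+1}\|^2-\|w_i\|^2$. Both norms are at most $\rho$, and they differ by at most $\|E_i\|$.

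For $k\le s\le k+N+1$, the set $\{s-N,\dots,s\}$ contains an index $i$ with $f_i=R_s$, and hence with $\Gamma_i\le D_k$. Let $l$ be the largest index in $\{k-N,\dots,k\}$ with $\Gamma_l\le D_k$. Taking $s=l+N+1$ gives $l'$. □

We now bound $\|g_k\|$ twice, forwards from $l$ and backwards from $l'$. The backward estimate is a quantitative form of the induction in [7]. The two estimates produce the two terms of the minimum in (5) and (6).

**Theorem 2.** *Let Assumption 1 hold, $\theta=0$ and $\delta<1$. Then the sum of $\|g_k\|^\gamma$ over successful iterations is at most $C$. In particular, $K(\varepsilon)\le C\varepsilon^{-\gamma}$.*

*Proof.* We have $c\|g_i\|^\delta\le\lambda_i\le C$ and $2+\delta a=2\kappa$. So (7) and (8) give
$$\|g_{i+1}\|\le C\sigma_i,\qquad\sigma_i\le C\|g_i\|^{1/a},\qquad P_i\ge c\|g_i\|^\delta\sigma_i^2\ge c\sigma_i^{2\kappa}.$$
By Lemma 3, $\|g_l\|^{2\kappa}\le CP_{l-1}\le CD_k$. Applying $\|g_{i+1}\|^a\le C\|g_i\|$ a total of $j$ times, we get $\|g_k\|^{2\kappa a^j}\le CD_k$.

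In the other direction, (12) gives $\Gamma_i\le\Gamma_{i+1}+C\sigma_i^2\le C\Gamma_{i+1}^{1/\kappa}$. At most $N-j$ applications lead from $l'$ to $k+1$. Since $\|g_k\|^2\le CP_k\le C\Gamma_{k+1}$, we get $\|g_k\|^{2\kappa^{N-j}}\le CD_k$.

The smaller of the two exponents is at most $\gamma$, also when $j=N$. Thus $\|g_k\|^\gamma\le CD_k$, and we sum over $k$. □

For $\theta>0$, the estimates depend on the size of the residual. Call an index $i$ *deep* if $f_i<\rho^2/2$.

**Lemma 4.** *Let $\theta>0$, $\delta<2$ and $i\ge k-N-1$.*

1. *If $i$ is deep, then $\Gamma_{i+1}\ge c\rho^{2+q_0}$.*
2. *If $i$ is not deep, then $|\Gamma_{i+1}-\Gamma_i|+\|g_{i+1}\|^2\le C\rho^{-b}P_i$ and $\Gamma_{i+1}\ge c\rho^b\Gamma_i$.*
3. *If neither $i$ nor $i+1$ is deep, then $P_{i+1}\le C\rho^{-2b}P_i$.*

*Proof.* By (10), $\lambda_i\ge c\|F_i\|^{1+b}$.

(1) By (7), $\sigma_i^2\le CP_if_i^{-(1+b)/2}\le CP_i^{(1-b)/2}$. Hence (12) gives
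$$\rho^2/2<\Gamma_i\le\Gamma_{i+1}+C\rho\,\Gamma_{i+1}^{(1-b)/2}.$$
One of the two terms on the right is at least $\rho^2/4$. The claim follows because $2/(1-b)=2+q_0$.

(2) Here $\sigma_i^2\le C\rho^{-1-b}P_i$, so the claims about $\Gamma$ follow from (12). Since $\|E_i\|\le\min\{2\rho,L_1\sigma_i^2\}$,
$$\|E_i\|^2\le2L_1\rho\sigma_i^2\le C\rho^{-b}P_i.$$
The other two terms in (9) have squared norms at most $\lambda_i^2\sigma_i^2\le CP_i$ and $L_1^2\rho^2\sigma_i^2\le CP_i$.

(3) By (10) and (11), $\lambda_{i+1}\ge c\lambda_i\ge c\rho^{1+b}$. Also $\|M_{i+1}^{-1/2}J_{i+1}^T\|\le1$. So (7) and (9) yield
$$P_{i+1}\le6\left(\frac{(\lambda_i^2+L_1^2\rho^2)\sigma_i^2}{\lambda_{i+1}}+\|E_i\|^2\right)\le C\rho^{-2b}P_i.\qquad\square$$

**Theorem 3.** *Let Assumption 1 hold, $\theta>0$, $\delta<2$ and $0<\varepsilon\le1/2$. Then $K(\varepsilon)\le C\varepsilon^{-\gamma}$ if $q\ne2$, and $K(\varepsilon)\le C\varepsilon^{-2}\log(1/\varepsilon)$ if $q=2$.*

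*Proof.* We first prove
$$D_k\ge c\rho^q\|g_k\|^2.\tag{14}$$
If $l-1$ is deep, this follows from Lemma 4(1), (13) and $\|g_k\|\le L_2\rho$. So assume that $l-1$ is not deep.

*Forward estimate.* Let $i\le k-1$ be the largest index such that none of $l-1,\dots,i$ is deep. Since $P_{l-1}\le CD_k$, Lemma 4(3) gives $P_s\le C\rho^{-2jb}D_k$ for $l-1\le s\le i$. If $i=k-1$, Lemma 4(2) yields
$$\|g_k\|^2\le C\rho^{-(2j+1)b}D_k.\tag{15}$$
If $i<k-1$, then $i+1$ is deep, and
$$\rho^2/2<\Gamma_{i+1}\le\Gamma_l+\sum_{s=l}^i|\Gamma_{s+1}-\Gamma_s|\le C\rho^{-(2j+1)b}D_k.$$
This again gives (15).

*Backward estimate.* If none of $k+1,\dots,l'-1$ is deep, Lemma 4(2) gives
$$D_k\ge c\rho^{(N-j)b}\Gamma_{k+1}\ge c\rho^{(N-j)b}\|g_k\|^2.$$
Otherwise we apply Lemma 4(1) at the last deep index among them, and Lemma 4(2) after it. This gives $D_k\ge c\rho^{2+q_0+(N-1-j)b}$. Since $q_0\ge b$, in both cases
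$$\|g_k\|^2\le C\rho^{-q_0-(N-1-j)b}D_k.\tag{16}$$
Now (15), (16) and (6) imply (14). For $j=N$, (16) alone suffices.

If $\|g_k\|\ge\varepsilon$, then $\rho\ge\varepsilon/L_2$, and (14) gives
$$c\varepsilon^2\le\rho^{-q}D_k\le\int_{R_{k+N+1}}^{R_{k-N-1}}\max\{t,\varepsilon^2/L_2^2\}^{-q/2}\,dt.$$
Almost every $t$ lies in at most $2N+2$ of these intervals. Therefore
$$K(\varepsilon)\le2N+2+C\varepsilon^{-2}\int_0^{f_0}\max\{t,\varepsilon^2/L_2^2\}^{-q/2}\,dt.$$
The integral is $O(1)$ for $q<2$, $O(\log(1/\varepsilon))$ for $q=2$, and $O(\varepsilon^{2-q})$ for $q>2$. □

## 3. Lower Bounds

We now show that $\gamma$ cannot be reduced. As in Cartis, Gould and Toint [15], we prescribe the run first and interpolate afterwards.

**Definition 1.** Take a bounded sequence of pairs $(F_k,J_k)\in\mathbb R^2\times\mathbb R^{2\times2}$ with $J_k^TF_k\ne0$. Compute (2)–(4) with $\mu_k=m$, using $F_{k+1}$ in place of $F(x_k+d_k)$. The sequence is a *model run* if:

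- (i) every $d_k$ has nonnegative components, and $\sum\sigma_k=\infty$;
- (ii) $\|J_{k+1}-J_k\|\le L\sigma_k$ and $\|F_{k+1}-F_k-J_kd_k\|\le L\sigma_k^2$ for some constant $L$;
- (iii) $\bar r_k>p_2$ for every $k$.

We use Whitney's extension theorem in the following form [16, Chapter VI, Theorem 4]. Let $F$ and $J$ be bounded on a closed set $X$, and suppose that
$$\|J(y)-J(x)\|\le L\|y-x\|,\qquad\|F(y)-F(x)-J(x)(y-x)\|\le L\|y-x\|^2\tag{17}$$
for all $x,y\in X$. Then $F$ extends to the whole space with a bounded Lipschitz Jacobian that equals $J$ on $X$.

Below, $k_0$ is the least integer with $4^{-k_0}\mu_0\le m$.

**Lemma 5.** *For every model run there are a map $F:\mathbb R^2\to\mathbb R^2$, which has a zero and satisfies Assumption 1, and a starting point from which Algorithm 1 reproduces the model run after $k_0$ iterations.*

*Proof.* Put $k_0$ pairs $((-h_k,0)^T,I)$ in front of the sequence, and compute their steps with $\mu_k=4^{-k}\mu_0$. Choose the numbers $h_k>0$ backwards so that $f_{k+1}<(1-p_2)f_k$. Since $P_k\le f_k$, these iterations have $\bar r_k>p_2$, so they bring $\mu_k$ to $m$. The later ratios can only increase. Conditions (i) and (ii) persist with a larger $L$.

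Let $x_0=0$ and $x_{k+1}=x_k+d_k$. By (i), these points are distinct and form a closed set. Moreover, for $k<l$,
$$S:=\sum_{k\le i<l}\sigma_i\le\sqrt2\,\|x_l-x_k\|.$$
Summing (ii) gives, for $k\le i,s\le l$,
$$\|J_i-J_s\|\le LS,\qquad\|F_l-F_k-J_s(x_l-x_k)\|\le2LS^2.$$
So (17) holds with the constant $4L$. It still holds, with a larger constant, after we add the point $(-1,0)$ with $F=0$ and $J=I$. Whitney's theorem completes the proof. □

Our model runs consist of blocks of at most $N+1$ pairs. The first residual of a block therefore enters the maximum in (4) at every step of that block.

**Theorem 4.** *Suppose that $\theta=0$ and $\delta<1$, or that $\theta>0$, $\delta<2$ and $\gamma=2$. Then there are a solvable system in two unknowns satisfying Assumption 1 and a starting point such that, for all small $\varepsilon$,*
$$K(\varepsilon)\ge c\,\varepsilon^{-\gamma}/\log^2(1/\varepsilon).$$

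*Proof.* Let $Q(u)$ be the rotation through the angle $u$, and let $e_1,e_2$ be the coordinate vectors. We use pairs
$$F_k=h_kQ(u_k)e_1,\qquad J_k=Q(u_k)\begin{pmatrix}-v_k^T\\ h_ke_1^T\end{pmatrix},\qquad\tfrac12\le h_k\le1,$$
where $u_0=0$ and $u_{k+1}=u_k+e_1^Td_k$. Then $g_k=-h_kv_k$ and $J_k^TJ_k=v_kv_k^T+h_k^2e_1e_1^T$. For $0<s\le1$, we define two kinds of pair of *size* $s$.

- A *steep* pair has $v=se_1$. Its step is a positive multiple of $e_1$, with $\sigma\asymp s$ and $P\le Bs^2$.
- A *flat* pair, used only for $\theta=0$, has $v=s^ae_2$. Here $\lambda\asymp s^{a\delta}=s^{a-1}$. Its step is a positive multiple of $e_2$, with $\sigma\asymp s$ and $P\le Bs^{2\kappa}$.

The bounds on $P$ come from $P\le2\|g\|\sigma$, and $B$ is a fixed constant. With $\Delta=u_{k+1}-u_k$, we have
$$Q(u_k)^T(F_{k+1}-F_k-J_kd_k)=h_{k+1}\binom{\cos\Delta}{\sin\Delta}-h_k\binom1\Delta+\binom{v_k^Td_k}{0}.$$
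Hence (ii) holds provided that each pair, of size $s_k$, satisfies
$$|h_{k+1}^2-h_k^2|\le Bs_k^2,\qquad\|v_{k+1}\|\le s_k.\tag{18}$$

Let $\eta_\nu=(\nu\log^2\nu)^{-1/\gamma}$ and $H_{\nu+1}=H_\nu-B\eta_\nu^\gamma$ for $\nu\ge\nu_0$, with $H_{\nu_0}=1$. Block $\nu$ starts with $h^2=H_\nu$. Since $\sum\eta_\nu^\gamma<\infty$, all values of $h$ below lie in $[1/2,1]$ when $\nu_0$ is large.

If $\theta>0$ and $\gamma=2$, block $\nu$ is a single steep pair of size $\eta_\nu$. Then (18) and (iii) are immediate.

If $\theta=0$, let $j$ attain the maximum in (5). Block $\nu$ has positions $0,\dots,N$, and position $N+1$ means the start of the next block. Position $j$ is steep and the others are flat. The sizes are $s_i=\eta_\nu^{t_i}$, where
$$t_i=a^{j-1-i}\ \ (i<j),\qquad t_j=1,\qquad t_i=\min\{\kappa^{i-j-1},a^j\}\ \ (i>j).$$
Set $h_i^2=H_\nu-B\min\{s_{i-1},s_i\}^2$ for $1\le i\le N$. Since $2\kappa t_N=\gamma$, we also have $h_{N+1}^2=H_\nu-Bs_N^{2\kappa}$.

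Both $H_\nu-h_i^2$ and $H_\nu-h_{i+1}^2$ lie in $[0,Bs_i^2]$, which gives the first part of (18). The second part is an equality for $i<j$. For $j\le i<N$, it follows from $t_{i+1}\ge t_i$. For $i=N$, it reads $\eta_{\nu+1}^{a^j}\le s_N$, which holds because $t_N\le a^j$.

Next, $t_{j+1}=t_j$, and $t_{i+1}\le\kappa t_i$ for $i<N$. It follows that $H_\nu-h_{i+1}^2\ge P_i$ for $0\le i\le N$. So every ratio is at least $1$, and (iii) holds.

In both cases, block $\nu$ contains a pair with $\|g\|\ge\eta_\nu/2$ and $\sigma\asymp\eta_\nu$. This gives (i), and Lemma 5 then gives the stated bound. □

**Theorem 5.** *Let $\theta>0$, $\delta<2$ and $q\ge2$. Then there are a solvable system in two unknowns satisfying Assumption 1 and a starting point such that $K(\varepsilon)\ge c\varepsilon^{-q}$ for all small $\varepsilon$.*

*Proof.* Here $b=\delta-1>0$. Each block has a small *level* $\rho$, which is the norm of its first residual. All its pairs have $\|F\|\le\rho$ and $J=\operatorname{diag}(1,-\alpha)$ with $0<\alpha\le\sqrt\rho$. Thus $\lambda\asymp\|F\|^\delta$. The levels will decrease, so (ii) holds automatically at any step with $\sigma\asymp\sqrt\rho$. We use two ingredients.

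A *flat pair* of size $s\le\sqrt\rho$ has $F=(0,h)^T$ with $\rho/2\le h\le\rho$, and $\alpha=\rho^bs$. Its step is $(0,\alpha h/(\alpha^2+\lambda))^T$. Since $\alpha^2\le\rho^\delta$, there is a constant $B\ge1$ such that
$$\sigma\asymp s,\qquad\|Jd\|\le Cs^2,\qquad P\le B\rho^{1+b}s^2.\tag{19}$$

A *drop* consists of two consecutive pairs with the same $\alpha=\eta^{\delta/2}$, where $\eta=\rho^{1/(1-b)}=o(\rho)$. The first has $F=(-h,\eta)^T$, where $h>0$ is chosen to give $\|F\|$ a prescribed value in $[\rho/2,\rho]$. With $\lambda\asymp\rho^\delta$ denoting its LM parameter,
$$d=\Big(\frac h{1+\lambda},\ \frac{\alpha\eta}{\alpha^2+\lambda}\Big)^T,\qquad F+Jd=\Big(-\frac{h\lambda}{1+\lambda},\ \eta'\Big)^T,\qquad\eta'=\frac{\eta\lambda}{\alpha^2+\lambda}\asymp\eta.$$
The second pair has $F=(0,\eta')^T$.

The first pair of a drop has $\|g\|\ge c\rho$ and $\sigma\ge c\rho$. Its step satisfies (ii) because $h\lambda=O(\rho^2)$. It satisfies (iii) because $\rho^2-\eta^2>p_2\rho^2\ge p_2P$. The second pair has
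$$\sigma\asymp\eta^{1-\delta/2}=\sqrt\rho,\qquad P\le\eta^2=\rho^{2+q_0}.\tag{20}$$

Let the next block have level $\rho'=\rho-B^{N+1}\rho^{1+q}$. If a step leads to a residual of norm $h'\le\rho$, then for (iii) it suffices that
$$\rho(\rho-h')\ge P.\tag{21}$$

*Case $q=q_0$.* The block is a single drop starting at $\|F\|=\rho$. For its second step, (20) gives both (ii) and (21).

*Case $q>q_0$.* Let $j$ attain the inner maximum in (6). Then $1\le j\le N-2$. The block has positions $0,\dots,N$, filled as follows.

- Positions $i<j$ are flat, with $s_i^2=\rho^{1+2(j-1-i)b}$. We take $h_0=\rho$, and $h_i=\rho-s_{i-1}^2$ for $i\ge1$.
- Positions $j$ and $j+1$ form a drop starting at $\|F\|=\rho/2$.
- Positions $i\ge j+2$ are flat, with $s_i^2=B^i\rho^{1+t_i}$ and $h_i=\rho-s_i^2$, where $t_i=\min\{q_0+(i-j-2)b,\ 2jb\}>0$.

These choices are admissible for small $\rho$, and $t_N+b=q$.

We check (ii) at the positions other than $j$. At positions $j-1$ and $j+1$ we have $\sigma\asymp\sqrt\rho$. At the others, by (19), it suffices to have $|h_{i+1}-h_i|\le Cs_i^2$ and $\alpha_{i+1}\le Cs_i$.

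- For $i<j-1$, we have $|h_{i+1}-h_i|\le s_i^2$ and $\alpha_{i+1}=s_i$.
- For $j+2\le i<N$, both bounds follow from $s_{i+1}^2\le Bs_i^2$.
- For $i=N$, we have $\rho-\rho'\le Bs_N^2$, and the next block starts with $\alpha^2=(\rho')^{1+2jb}\le s_N^2$.

We check (21) at the same positions. For $i<j$, we have $\rho-h'\ge s_i^2/2$, and (19) applies once $B\rho^b\le1/2$. For $i=j+1$, we use (20) and $t_{j+2}\le q_0$. For $i\ge j+2$, (19) gives $P_i\le B^{i+1}\rho^{2+b+t_i}$. Then (21) follows from $t_{i+1}\le t_i+b$ if $i<N$, and from $q=t_N+b$ if $i=N$.

In both cases the successive levels satisfy $\rho_\nu\asymp\nu^{-1/q}$. Each block contains a pair with $\|g\|\ge c\rho_\nu$ and $\sigma\ge c\rho_\nu$. This gives (i), and Lemma 5 completes the proof. □

## 4. Nonstationary Accumulation Points

The remaining parameters are $\theta>0$ with $\delta=2$, and $\theta=0$ with $\delta\ge1$. For these, a step of fixed length can start arbitrarily near a stationary point, and the nonmonotone test can accept it.

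Let $T_\mu(x)=x+d(x)$ be the trial point given by (2)–(3) with multiplier $\mu$. Let $P(x)$ be the predicted reduction for $\mu=m$. With $\mathbf 1=(1,\dots,1)^T$, put
$$U=\{x:\|x-\mathbf 1\|\le1/4\},\qquad\Omega=\bigcup_{\nu\ge1}2^{-\nu}U.$$

**Lemma 6.** *Let $F$ be a $C^\infty$ map that has one of the following forms near $0$.*

- *(a) $(\theta,\delta)$ is any remaining pair, $n=1$, and $F(x)=e^{-x}\sum_{\nu\ge1}2^{-\nu^2}\chi(2^\nu x)$. Here $\chi$ is smooth, supported in $(2/3,4/3)$, and equal to $1$ on $U$.*
- *(b) $\theta=0$, $\delta=1$, $n=1$, and $F(x)=1-m^2x^2/2+O(|x|^3)$.*
- *(c) $\theta=0$, $\delta>1$, $x=(t,y)$, and $F(x)=(t^s,\ t^{s+1}(1+y))^T+O(\|x\|^{s+4})$. Here $s$ is an integer with $(2s-1)\delta\ge2s+4$.*

*Then $0$ is stationary. Moreover, there are a vector $z$ and an invertible matrix $A$, independent of the remainder terms, such that for small $x\in\Omega$,*
$$T_m(x)=z+Ax+O(\|x\|^2),\qquad P(x)\le3m\|x\|,\qquad z^TAx\ge c\|x\|.\tag{22}$$

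*Proof.* In each case $J(0)=0$. In cases (a) and (c), $P\le f=o(\|x\|)$.

(a) The series converges with all its derivatives, and its terms have disjoint supports. On $\Omega$ we have $J=-F$, so $|g|=F^2$ and $d=1/(1+\lambda/F^2)$. By (3), $\lambda/F^2=\omega+O(F^\beta)$ for some $\beta>0$. Here $\omega=m\theta$ if $\theta>0$, $\omega=m$ if $(\theta,\delta)=(0,1)$, and $\omega=0$ otherwise. Since $F$ vanishes to infinite order at $0$, (22) holds with $z=1/(1+\omega)$ and $A=1$.

(b) For $x>0$, both $-J$ and $-g$ equal $m^2x+O(x^2)$. Hence
$$d=\Big(\frac{|J|}F+\frac m{1+|g|}\Big)^{-1}=\frac1m-(1-m)x+O(x^2).$$
Thus $z=1/m$, $A=m$, and $P\le2|g|d=2mx+O(x^2)$.

(c) On $\Omega$ we have $t\asymp y\asymp\|x\|$, $\|J^{-1}\|=O(t^{-s-1})$ and $\|g\|=O(t^{2s-1})$. The Newton step is
$$d^{\rm N}=(-t/s,\ (1+y)/s)^T+O(t^2).$$
The LM step differs from it by at most $\lambda\|J^{-1}\|^2\|d^{\rm N}\|=O(t^{(2s-1)\delta-2s-2})=O(t^2)$. So we take $z=(0,1/s)^T$ and $A=\operatorname{diag}(1-1/s,\ 1+1/s)$. □

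**Lemma 7.** *Fix $\mu>0$, a point $\zeta\in\mathbb R^n$, a vector $d\ne0$ and an $n\times n$ matrix $S$. For every large $W$, one can prescribe $F(\zeta)$, $J(\zeta)$ and $F''(\zeta)$ so that*
$$T_\mu(\zeta)=\zeta+d,\qquad T_\mu'(\zeta)=S,\qquad J(\zeta)=WI,\qquad F(\zeta)=-(W+\lambda/W)d$$
*for some $\lambda\in[0,\mu]$.*

*Proof.* With these values of $F$ and $J$, the right side of (3) is a continuous function of $\lambda$ that maps $[0,\mu]$ into itself. Choose a fixed point. Then (2) gives the step $d$.

Write $F''(\zeta)=W\mathcal B$, where $\mathcal B$ is symmetric and bilinear. Differentiating $J^T(F+Jd)+\lambda d=0$ in a direction $\xi$ gives
$$(W^2+\lambda)T_\mu'(\zeta)\xi=-W^2\mathcal B(\xi,d)+\lambda\xi+\lambda\mathcal B(\xi,\cdot)^Td-(\lambda'(\zeta)\xi)\,d.$$
The derivative $\lambda'(\zeta)$ is affine in $\mathcal B$, and
$$\|\lambda'(\zeta)\|\le\mu\delta\max\Big\{\frac{\|J\|}{\|F\|},\frac{\|g'\|}{\|g\|}\Big\}\le\mu\delta\big(\|d\|^{-1}+\|\mathcal B\|\big).$$
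So, as $W\to\infty$, the affine map $\mathcal B\mapsto T_\mu'(\zeta)$ tends to $\mathcal B\mapsto-\mathcal B(\cdot,d)$. The limit maps onto the $n\times n$ matrices. The affine map therefore does so too for large $W$. □

**Theorem 6.** *Suppose that $\theta>0$ and $\delta=2$, or that $\theta=0$ and $\delta\ge1$. Then there are a solvable scalar $C^\infty$ equation satisfying Assumption 1 and a nonempty open set of starting points with the following property. Every iteration of Algorithm 1 is successful, and the iterates converge to a cycle of $N_0+1$ points, of which $N_0$ are nonstationary.*

*If $\theta=0$, there is also a real analytic example, with one unknown for $\delta=1$ and two for $\delta>1$. For $\delta=1$, the stationary point of its cycle is a strict local maximizer of $\|F\|$.*

*Proof.* Choose one of the forms in Lemma 6. For $1-k_0\le i\le N+1$, put
$$z_i=\frac{N+1-i}N\,z,\qquad\mu^{(i)}=\max\{m,\ 4^{1-k_0-i}\mu_0\}.$$
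Thus $z_1=z$, $z_{N+1}=0$, and $\mu^{(i)}=m$ for $i\ge1$.

Apply Lemma 7 at $z_N,z_{N-1},\dots,z_{1-k_0}$ in this order, with multiplier $\mu^{(i)}$ and $d=-z/N$. Take $S=\frac12A^{-1}$ at $z_1$ and $S=I$ elsewhere. At each point, take $W$ so large that
$$f(z_{i+1})<(1-p_2)f(z_i).\tag{23}$$
At $z_1$ we have $\nabla f(z)=2(W^2+\lambda)z/N$. By (22), we can therefore also require
$$\nabla f(z)^TAx\ge4m\|x\|\qquad(x\in\Omega).\tag{24}$$

In case (a), cutoff functions give a compactly supported $C^\infty$ function with these data. In cases (b) and (c), only finitely many derivatives at finitely many points are prescribed, and we add a zero at one further point. For large $\Lambda$, the componentwise map $x\mapsto\sin(x/\Lambda)$ is a diffeomorphism on a box containing all these points. Hermite interpolation gives a polynomial map $\Pi$ such that $F(x)=\Pi(\sin(x/\Lambda))$ has the required data. This $F$ is analytic and satisfies Assumption 1.

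Start the algorithm near $z_{1-k_0}$. By (23), continuity and $P_k\le f_k$, each step from near $z_i$ to near $z_{i+1}$ has $\bar r_k>p_2$. So the multipliers are the numbers $\mu^{(i)}$. The first $k_0+N$ iterations map a neighbourhood of $z_{1-k_0}$ diffeomorphically onto a neighbourhood of $0$.

Now suppose that the iterates have just passed near $z_1,\dots,z_N$ and reached a small $x\in\Omega$. The derivative of $T_m^N$ at $z$ is $\frac12A^{-1}$. So the iterate $N$ steps earlier was $z+2Ax+O(\|x\|^2)$, and it still enters the maximum in (4). By (22) and (24), the numerator of (4) is at least
$$\nabla f(z)^TAx+O(\|x\|^2)\ge3m\|x\|\ge P(x).$$
The step is therefore accepted, and the multiplier remains $m$. After $N$ more steps, the iterate is $x/2+O(\|x\|^2)$.

If $x=2^{-\nu}\xi_\nu$ with $\xi_\nu\in U$, this new point is $2^{-\nu-1}\xi_{\nu+1}$ with $\xi_{\nu+1}=\xi_\nu+O(2^{-\nu})$. Take $\nu_0$ large and $\|\xi_{\nu_0}-\mathbf 1\|<1/8$. Then all later $\xi_\nu$ lie in $U$, and the argument repeats forever. The corresponding starting points form a nonempty open set. Their iterates converge to the cycle $z_1,\dots,z_N,0$, and $g(z_i)\ne0$ for $1\le i\le N$. □

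In case (b), every sufficiently small positive stopping tolerance makes such a run stop next to the local maximizer.

Theorem 6 gives no analytic example for $\theta>0$, and the next result shows that none exists. We use the curve selection lemma [17]: if $x^*$ lies in the closure of a semianalytic set $Z$, then there is an analytic curve $\xi$ with $\xi(0)=x^*$ and $\xi(t)\in Z$ for small $t>0$.

**Theorem 7.** *Let $\theta>0$ and $\delta=2$, and let $F$ be real analytic and satisfy Assumption 1. Then $g_k\to0$ along every bounded infinite run of Algorithm 1.*

*Proof.* Use the reduced numbering. We claim that $\sigma_i\to0$ along every subsequence on which $P_i\to0$. Otherwise there is a subsequence with $P_i\to0$, $\sigma_i\ge\tau>0$ and $x_i\to x^*$. By (10), $\lambda_i\ge c_0f_i$ for a fixed $c_0>0$. So (7) gives $F(x^*)=0$.

The length of the LM step decreases with $\lambda$. Hence these $x_i$ lie in the semianalytic set
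$$Z=\{x:\ f(x)>0,\ \|(J^TJ+c_0fI)^{-1}g\|\ge\tau\}.$$
Take a curve $\xi$ as above, and write $F(\xi(t))=t^sv+O(t^{s+1})$ with $v\ne0$ and $s\ge1$. For $\hat d=-t\xi'(t)/s$, we have $F+J\hat d=O(t^{s+1})$ at $\xi(t)$. The step $d$ in the definition of $Z$ minimizes $\|F+Jd\|^2+c_0f\|d\|^2$. Therefore
$$\tau^2\le\frac{\|F+J\hat d\|^2}{c_0f}+\|\hat d\|^2=O(t^2),$$
which is impossible. This proves the claim.

It follows that $\sigma_i\le\omega(P_i)$ for a nondecreasing function $\omega$ with $\omega(0+)=0$. By (12),
$$\Gamma_i\le\Gamma_{i+1}+C\omega(\Gamma_{i+1}/p_0)^2.$$
Since $\Gamma_{l'}\le D_k\to0$, at most $N$ applications show that $\Gamma_{k+1}\to0$ as $k\to\infty$. Thus $P_k\to0$, and Lemma 2 and (7) give $g_k\to0$. □

## 5. Conclusion

Under Assumption 1, the global convergence theorem of [8] can be strengthened to $\lim\|J_k^TF_k\|=0$ exactly when $\theta>0$ and $\delta<2$, or $\theta=0$ and $\delta<1$. If $F$ is also analytic and the iterates are bounded, the exact condition becomes $\theta>0$ or $\delta<1$. Table 1 lists some values of the sharp exponent, computed from (5) and (6).

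**Table 1.** The exponent $\gamma$. The entry $\infty$ means that $K(\varepsilon)$ can be infinite.

| Parameters | $N_0=1$ | $N_0=3$ | $N_0=5$ | $N_0=10$ |
|---|---|---|---|---|
| $\theta>0,\ \delta\le1$ | 2 | 2 | 2 | 2 |
| $\theta>0,\ \delta=3/2$ | 2 | 2 | 2.5 | 4.5 |
| $\theta>0,\ \delta=2$ | ∞ | ∞ | ∞ | ∞ |
| $\theta=0,\ \delta=1/2$ | 3 | 4.5 | 6.75 | 24 |
| $\theta=0,\ \delta\ge1$ | ∞ | ∞ | ∞ | ∞ |

The finite exponents above $2$ are caused by the memory. With a monotone ratio, the sum of $P_k$ over successful iterations is at most $f_0/p_0$. Lemma 2 then gives $K(\varepsilon)=O(\varepsilon^{-2})$ whenever $\theta>0$ or $\delta\le1$. With the memory $N_0=5$ used in [8], the exponent is $2$ exactly when $\theta>0$ and $\delta\le7/5$.

By Theorem 1, the first small gradient always appears within $O(\varepsilon^{-2})$ iterations. The lower bounds instead limit what can be said about the last iterate, or about $N_0+1$ consecutive iterates. The examples of Section 3 have unbounded iterates, and we have not determined the exponents for bounded runs.
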